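# Detail Balance Matters: When the Signed-Power Fixed-Time Observer Needs No Gain Condition over Directed Graphs under DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear distributed observer tracks an exosystem with imaginary spectrum for every positive gain, on every leader-rooted directed graph, and under zero-topology denial-of-service attacks of any duty ratio below one. This paper asks when its signed-power fixed-time counterpart does the same. For exosystems without decaying modes, it does so for all gains, exponents, rooted graphs and units of the exosystem state if and only if each irreducible diagonal block of the exosystem matrix is diagonally similar to a skew-symmetric matrix. If the gains and exponents are fixed in advance and the exosystem has a simple highest nonzero frequency, almost every choice of coordinates produces a nonzero periodic error on some weighted directed ring, with no attack. For a planar harmonic exosystem $S=[s_{kl}]$, all parameters work on all rooted detail-balanced graphs exactly when $|s_{11}|\le\min\{|s_{12}|,|s_{21}|\}$, but on all rooted graphs exactly when $s_{11}=0$. A four-agent example exhibits the gap.

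## I. Introduction

In cooperative output regulation (COR) of multi-agent systems (MASs), each agent usually estimates the exosystem state with a distributed observer [1]. When the exosystem matrix $S$ has imaginary spectrum, the linear observer converges for any positive gain. This remains true under denial-of-service (DoS) attacks [2] that disable the network for any fraction of time below one. The gain can therefore be chosen without knowing the graph or the attacker.

To bound the settling time independently of the initial state [3], one adds two signed powers of the local disagreement, applied coordinate by coordinate. Fixed-time cooperative designs have been obtained over detail-balanced graphs [4] and general directed graphs [5]. Under DoS attacks, detail-balanced graphs are treated in [6], and Cao, Liu, Zhang and Feng [7] removed that restriction. Their theorem requires the linear gain to exceed a graph-dependent multiple of $\|S\|$, and it imposes three further inequalities involving the attack parameters. Related observers appear in [8] and, under DoS attacks, in [9].

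These works give sufficient conditions. They do not say whether the signed powers can destroy the convergence of the linear observer, or whether detail balance is more than a convenience in the proofs. We know of no earlier answer to either question. Our contributions are as follows.

(i) Among exosystems without decaying modes, we characterize those for which the observer of [7] works with all parameters, on all rooted graphs, and in all units of the exosystem state (Theorem 1). For every other such exosystem, convergence fails on a directed ring for suitable units and an exponent near one.

(ii) With the parameters fixed arbitrarily and no rescaling of units, we show that general directed graphs behave differently from detail-balanced ones. For exosystems with a nonresonant frequency, failure on some ring is generic in the coordinates (Theorem 2). For planar harmonic exosystems we obtain exact criteria on both classes of graphs (Theorem 3).

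The converse statements are the main content. Sufficiency in Theorem 1 rests on the inequality for doubly dominant matrices of Willems and Brockett [10]. Necessity uses a rigidity property of stable determinantal polynomials due to Al Ahmadieh and Vinzant [11]. The destabilizing role of complex Laplacian eigenvalues is known from pattern formation on directed networks [12].

## II. Preliminaries and Problem Statement

### A. Algebraic Graph Theory

The graph $\mathcal G$ has agents $1,\dots,N$ and the exosystem as node $0$. The weight $a_{ij}\ge0$ is positive when agent $i$ hears node $j\neq i$, and $a_{ii}=0$. The matrix $\mathcal H=[h_{ij}]\in\mathbb R^{N\times N}$ has $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $i\ne j$.

The graph is *rooted* if every agent is reachable from node $0$. It is *detail-balanced* if there are $k_i>0$ with $k_ia_{ij}=k_ja_{ji}$ for all $i,j\ge1$.

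In a *directed ring*, agent $l$ hears only its predecessor, with weight $a_l>0$, and node $0$, with weight $b_l\ge0$. At least one $b_l$ is positive. With agent indices taken modulo $N$,
$$(\mathcal H\psi)_l=a_l(\psi_l-\psi_{l-1})+b_l\psi_l .$$

### B. DoS Attacks

We use the zero-topology model of [7]. A piecewise constant signal $\vartheta(t)$ equals $0$ while all links are blocked and $1$ otherwise. The blocked and unblocked parts of $[t_0,t]$ have lengths $|\Pi_D(t_0,t)|$ and $|\Pi_N(t_0,t)|$.

### C. Notations and Definitions

The imaginary unit is $\mathrm i$, and $\mathbf 1$ is the all-ones vector. The mean of a periodic function is $\langle\cdot\rangle$. Let $\mathrm{sig}^p(r)=\mathrm{sign}(r)|r|^p$ and
$$\phi(r)=\mu_1r+\mu_2\,\mathrm{sig}^\alpha(r)+\mu_3\,\mathrm{sig}^\beta(r).$$
Both functions act on vectors entrywise. The parameters are *admissible* if $\mu_1,\mu_2,\mu_3>0$ and $0<\alpha<1<\beta$.

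**Definition 1.** A real matrix $S$ is *blockwise skew* if, after a permutation of coordinates, it is block triangular and each diagonal block $S_b$ satisfies $D_bS_b+S_b^TD_b=0$ for some positive diagonal $D_b$.

It suffices to test the irreducible diagonal blocks.

**Definition 2.** A number $\omega>0$ is a *nonresonant frequency* of $S$ if $\mathrm i\omega$ is an algebraically simple eigenvalue and none of $3\mathrm i\omega,5\mathrm i\omega,\dots$ is an eigenvalue. In this case, choose a column $\xi$ and a row $\zeta$ with $S\xi=\mathrm i\omega\xi$, $\zeta S=\mathrm i\omega\zeta$ and $\zeta\xi=2$, and set
$$\kappa=\sum_k\zeta_k\xi_k|\xi_k|^{\beta-1}.$$

The highest frequency is nonresonant whenever it is simple. Rescaling $\xi$ multiplies $\kappa$ by a positive number.

### D. Problem Statement

The agents and the exosystem are
$$\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+F_iv,\qquad \dot v=Sv,\tag{1}$$
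with $v\in\mathbb R^q$ and $(A_i,B_i)$ controllable. The observer of [7] is
$$\dot\eta_i=S\eta_i-\vartheta(t)\phi(\varsigma_i),\qquad \varsigma_i=\sum_{j=0}^Na_{ij}(\eta_i-\eta_j),\qquad\eta_0=v.\tag{2}$$
Let $\tilde\eta_i=\eta_i-v$. The stacked vector $\varsigma=(\mathcal H\otimes I_q)\tilde\eta$ satisfies
$$\dot\varsigma=(I_N\otimes S)\varsigma-\vartheta(t)(\mathcal H\otimes I_q)\phi(\varsigma).\tag{3}$$

**Assumption 1.** For all $t\ge t_0$, $|\Pi_D(t_0,t)|\le\nu_d+(t-t_0)/p_d$, where $\nu_d>0$ and $p_d>1$.

**Assumption 2.** The graph is rooted.

**Assumption 3.** The equations $A_i\Pi_i+B_i\Gamma_i+E_i=\Pi_iS$ and $C_i\Pi_i+F_i=0$ have solutions $(\Pi_i,\Gamma_i)$.

We call (2) *resilient* on $\mathcal G$ if, for each pair $(\nu_d,p_d)$, there is $t_o$ such that $\tilde\eta(t)=0$ for all $t\ge t_o$, all initial states and all attacks satisfying Assumption 1. Lyapunov stability then follows from Lemma 2 in Appendix A.

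**Arbitrary-Gain Problem.** Determine the matrices $S$ for which (2) is resilient on all rooted graphs with no condition on the gains. Decide whether the answer changes if only detail-balanced graphs are allowed.

**Remark 1.** If $\mu_2=\mu_3=0$, the transition matrix of (3) is $e^{-\mu_1\mathcal H|\Pi_N(t_0,t)|}\otimes e^{S(t-t_0)}$. Under Assumptions 1 and 2, it tends to zero whenever $S$ has imaginary spectrum. The signed powers, however, depend on the coordinates of $v$. They even depend on its units, a change of which replaces $S$ by $\Sigma S\Sigma^{-1}$ with $\Sigma$ positive diagonal.

**Lemma 1** ([1], [13]). Under Assumption 2, the eigenvalues of $\mathcal H$ have positive real parts and $\mathcal H^{-1}$ is entrywise nonnegative. Hence $w=\mathcal H^{-T}\mathbf 1$ has positive entries.

## III. Main Results

We first give the classification, then compare the two classes of graphs, and finally construct a controller.

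### A. Exosystems That Need No Gain Condition

**Theorem 1.** Suppose that $S$ has no eigenvalue with negative real part. The following are equivalent.

(a) $S$ is blockwise skew.

(b) For every positive diagonal $\Sigma$, observer (2) for the exosystem matrix $\Sigma S\Sigma^{-1}$ is resilient for all admissible parameters on all rooted graphs.

If (a) fails, then for any $\mu_1,\mu_2,\mu_3>0$ and $\beta>1$ there is a directed ring with the following property. For every $\alpha<1$ sufficiently close to $1$, some $\Sigma$ yields an attack-free solution whose error does not tend to zero.

If (a) holds, the observer for $S$ settles by
$$t_o=t_0+\frac{p_d(\tau_0+\nu_d)}{p_d-1},\tag{4}$$
where
$$\tau_0=\bar w\sum_b\bar d_b\left(\frac{1+\alpha}{\alpha(1-\alpha)\mu_2}+\frac{(1+\beta)(Nq_b)^{(\beta-1)/2}}{\beta(\beta-1)\mu_3}\right).\tag{5}$$
Here $\bar w=\max_iw_i$, $q_b$ is the size of $S_b$, and $\bar d_b$ is the ratio of the largest to the smallest diagonal entry of $D_b$.

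*Proof:* See Appendix B.

**Remark 2.** Real Jordan forms with imaginary spectrum are blockwise skew. An irreducible blockwise skew matrix must have a symmetric zero pattern. This excludes the companion matrix of $(s^2+\omega_1^2)(s^2+\omega_2^2)$ with $\omega_1\omega_2\ne0$. It also excludes coupled mass–spring systems in position and velocity coordinates.

### B. Detail-Balanced versus General Directed Graphs

The counterexample in Theorem 1 chooses the units and one exponent. In the next result, both are given in advance.

**Theorem 2.** Fix any admissible parameters.

(i) Suppose that a symmetric $P>0$ satisfies $PS+S^TP\le0$ and
$$x^TP\,\mathrm{sig}^p(x)>0\qquad\text{for all }x\ne0,\ p\in\{\alpha,\beta\}.\tag{6}$$
Then (2) is resilient on every rooted detail-balanced graph.

(ii) Suppose that $S$ has a nonresonant frequency with $\mathrm{Re}\,\kappa\ne0$ and $\mathrm{Im}\,\kappa\ne0$. Then, on some directed ring, the attack-free system (3) has a nonzero periodic solution.

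(iii) If $S_0$ has a nonresonant frequency, then (ii) applies to $S=TS_0T^{-1}$ for Lebesgue-almost every $T$. If $S_0$ is also skew-symmetric, then (i) applies for all $T$ sufficiently close to $I$.

*Proof:* See Appendix C.

Thus, for such a skew-symmetric $S_0$, almost every small change of coordinates keeps resilience on all rooted detail-balanced graphs and loses it on some ring. For a single harmonic, both classes can be described exactly.

**Theorem 3.** Let $S=[s_{kl}]\in\mathbb R^{2\times2}$ have eigenvalues $\pm\mathrm i\omega$ with $\omega>0$.

(i) Observer (2) is resilient on all rooted detail-balanced graphs for all admissible parameters if and only if $|s_{11}|\le\min\{|s_{12}|,|s_{21}|\}$.

(ii) For any one admissible choice of parameters, it is resilient on all rooted graphs if and only if $s_{11}=0$.

More precisely, if $s_{11}\neq0$, then for any admissible parameters and any $(\nu_d,p_d)$, there are a directed ring and a periodic attack satisfying Assumption 1 for which (3) has a nonzero periodic solution. No attack is needed if also $|s_{12}|\ne|s_{21}|$.

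*Proof:* See Appendix D.

**Remark 3.** These counterexamples do not contradict [7], because they lie outside its gain conditions. In (3), scaling all weights is the same as scaling all gains, so a statement about all graphs includes weak coupling. The further restriction $\alpha\beta>1$ of [7] can be imposed in each counterexample.

### C. Distributed Controller without Graph or Attack Information

Let $S$ have imaginary spectrum, and choose $T$ so that $TST^{-1}$ is in real Jordan form. All agents use
$$\dot\eta_i=S\eta_i-\vartheta(t)T^{-1}\phi(T\varsigma_i).\tag{7}$$
Fix $T_s>0$, and let $t_k=t_0+kT_s$, $\tilde x_i=x_i-\Pi_i\eta_i$ and $W_i=\int_0^{T_s}e^{A_is}B_iB_i^Te^{A_i^Ts}ds$. On $[t_k,t_{k+1})$, apply the standard minimum-energy deadbeat law
$$u_i(t)=\Gamma_i\eta_i(t)-B_i^Te^{A_i^T(t_{k+1}-t)}W_i^{-1}e^{A_iT_s}\tilde x_i(t_k).\tag{8}$$

**Theorem 4.** Let $S$ have imaginary spectrum and let Assumptions 1–3 hold. For any admissible parameters, (7)–(8) gives $e_i(t)=0$ for all $t\ge t_o+2T_s$. Here $t_o$ is given by (4) for $TST^{-1}$, with $\bar d_b=1$ and $q_b\le2$.

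*Proof:* The variables $T\eta_i$ obey (2) for the blockwise skew matrix $TST^{-1}$. Hence $\tilde\eta=0$ from $t_o$ on. The agent dynamics are linear and driven by continuous signals, so there is no finite escape.

After $t_o$, Assumption 3 gives $\dot{\tilde x}_i=A_i\tilde x_i+B_i(u_i-\Gamma_i\eta_i)$ and $e_i=C_i\tilde x_i$. Law (8) steers $\tilde x_i$ to zero over the first full sampling interval and keeps it there. ∎

## IV. Examples

The example in [7] has a skew-symmetric $S$, $q=2$, $N=5$ and $1.78(\mathcal H+\mathcal H^T)\ge2I$. Hence $\|\mathcal H^{-1}\|\le1.78$ and $\bar w\le1.78\sqrt5$. Its parameters are $\mu_2=7$, $\mu_3=11$, $\alpha=0.7$, $\beta=1.45$, $\nu_d=0.2$ and $p_d=4.9$. Formula (4) gives $t_o-t_0\le8.91$ s for every $\mu_1>0$, compared with $79.57$ s in [7].

Now take $\mu_1=\mu_2=\mu_3=1$, $\alpha=1/2$, $\beta=3$, and
$$S=\begin{bmatrix}2&-1\\6&-2\end{bmatrix},\qquad P=\begin{bmatrix}6&-2\\-2&1\end{bmatrix}.$$
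The eigenvalues of $S$ are $\pm\sqrt2\,\mathrm i$, and $PS$ is skew-symmetric. Condition (6) reduces to $6t^{p+1}-2t^p-2t+1>0$ for $t\ge0$. For $p=3$, and for $p=1/2$ with $t=s^2$, this expression equals respectively
$$2t^2(t-\tfrac12)^2+4(t^2-\tfrac14)^2+(\tfrac32t^2-2t+\tfrac34),\qquad 6s(s-\tfrac12)^2+(4s^2-\tfrac72s+1).$$
Both are positive. The observer is therefore resilient on every rooted detail-balanced graph.

We have $\phi(4)=70$ and $\Phi:=\phi(8)=520+2\sqrt2$. Consider the four-agent ring with
$$a_1=a_3=\frac{24}\Phi,\qquad a_2=a_4=\frac8\Phi,\qquad b_1=b_3=\frac4{35}-\frac{48}\Phi>0,\qquad b_2=b_4=0.$$
Let $\varsigma_1=-\varsigma_3=(4,0)^T$ and $\varsigma_2=-\varsigma_4=(4,8)^T$. Then
$$S\varsigma_1=(8,24)^T=a_1(140,\Phi)^T+b_1(70,0)^T,\qquad S\varsigma_2=(0,8)^T=a_2(0,\Phi)^T.$$
So $\varsigma$ is a nonzero equilibrium of the attack-free system (3). On the same ring, the linear observer converges exponentially and (7) converges in a fixed time.

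## V. Conclusions

For exosystems without decaying modes, blockwise skewness is exactly what frees the signed-power observer from gain conditions in all units and for all exponents. Detail balance admits a strictly larger class of exosystems, already for one harmonic.

Three matters are not settled here. For $q\ge3$ with both units and exponents fixed, our converse is generic rather than complete. We do not know whether the attack in Theorem 3 is needed when $|s_{12}|=|s_{21}|$. We also make no claim about the stability of the nonconvergent solutions.

## Appendix A. Several Technical Lemmas

Assumption 2 holds throughout the appendices.

**Lemma 2.** Solutions of (3) exist for all $t\ge t_0$, are unique forward in time, and depend continuously on the initial state and the positive weights. Moreover, $\|\tilde\eta(t)\|_\infty\le e^{\|S\|_\infty(t-t_0)}\|\tilde\eta(t_0)\|_\infty$.

*Proof:* Let $d$ be the difference of two error trajectories, with $d_0=0$. At an entry with $|d_{ik}|=\|d\|_\infty$, the number $\sum_ja_{ij}(d_{ik}-d_{jk})$ is zero or has the sign of $d_{ik}$. Since $\phi$ is increasing, the upper right derivative of $\|d\|_\infty$ is at most $\|S\|_\infty\|d\|_\infty$.

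This gives uniqueness. Comparison with the zero solution gives the bound, and hence global existence. Continuous dependence follows from uniqueness and the continuity of the right-hand side in the state and the weights. ∎

**Lemma 3** (cf. [10]). For $p>0$ and $y\in\mathbb R^N$,
$$\sum_{i,j}w_ih_{ij}\,y_i\,\mathrm{sig}^p(y_j)\ge\frac p{p+1}\sum_j|y_j|^{p+1}.$$

*Proof:* Young's inequality gives $y_i\,\mathrm{sig}^p(y_j)\le(|y_i|^{p+1}+p|y_j|^{p+1})/(p+1)$, with equality for $i=j$. Multiply by $w_ih_{ij}$, which is nonpositive for $i\ne j$. Then sum, using $\mathcal H\mathbf 1\ge0$ and $w^T\mathcal H=\mathbf 1^T$. ∎

The next lemma is a form of [11, Theorem 6.6]; see also [14]. We derive the version we need from two known results.

- *Gårding [15].* Call a real homogeneous polynomial $h$ hyperbolic in direction $e$ if $h(e)\ne0$ and $t\mapsto h(x+te)$ has only real roots for every real $x$. Then $h$ is hyperbolic in every direction in the component of $\{h\ne0\}$ containing $e$.
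- *Brändén [16, Theorem 5.6].* If a real multiaffine polynomial $f$ has no zero with all imaginary parts positive, then $\partial_kf\,\partial_lf-f\,\partial_k\partial_lf\ge0$ on $\mathbb R^n$.

**Lemma 4.** Let $M\in\mathbb C^{n\times n}$ be irreducible. If $M+\mathrm{diag}(z)$ has real spectrum for all $z\in\mathbb R^n$, then $DM$ is Hermitian for some positive diagonal $D$.

*Proof:* The polynomial $f(z)=\det(M+\mathrm{diag}(z))$ is real and multiaffine. Its homogenization $\det(z_0M+\mathrm{diag}(z))$ is hyperbolic in direction $(0,\mathbf 1)$. By Gårding's theorem, it is hyperbolic in every direction $(0,y)$ with $y$ entrywise positive. Thus $f(x+\mathrm iy)\ne0$ for real $x$ and such $y$, and Brändén's theorem applies.

For real $z$ with $f(z)\neq0$, let $Y=(M+\mathrm{diag}(z))^{-1}$. Then $\partial_kf=fY_{kk}$ and
$$\partial_jY_{kl}=-Y_{kj}Y_{jl}.\tag{9}$$
So $Y_{kk}$ is real, and Brändén's inequality reads $Y_{kl}Y_{lk}\ge0$.

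No entry of $Y$ vanishes identically. Indeed, $Y(t\mathbf 1)=t^{-1}I-t^{-2}M+O(t^{-3})$ shows this when $k=l$ or $M_{kl}\ne0$. By (9), the relation $Y_{kl}\not\equiv0$ is transitive, and $M$ is irreducible.

The quotient $c_{kl}=Y_{lk}/\overline{Y_{kl}}=Y_{kl}Y_{lk}/|Y_{kl}|^2$ is nonnegative. By Cramer's rule, it is a ratio of affine functions of each variable separately. A nonconstant ratio of this kind that is real on the real line takes negative values on an interval. Hence $c_{kl}$ is a positive constant.

Differentiating $Y_{lk}=c_{kl}\overline{Y_{kl}}$ and using (9) gives $c_{kl}=c_{kj}c_{jl}$. With $D=\mathrm{diag}(c_{11},\dots,c_{n1})$, the matrix $DY$ is therefore Hermitian. So is $D(DY)^{-1}D=D(M+\mathrm{diag}(z))$, and hence so is $DM$. ∎

For the last lemma, let $\omega$ be a nonresonant frequency. For a bounded, piecewise continuous, $\pi$-periodic function $\chi$, define
$$G(\theta)=e^{-\mathrm i\theta}\zeta\,\mathrm{sig}^\beta\big(\mathrm{Re}(e^{\mathrm i\theta}\xi)\big),\qquad G_\chi(\theta)=\frac1\pi\int_0^\pi\chi(\tau)G(\theta+\tau)\,d\tau.$$
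Both functions are $\pi$-periodic, and they are $C^1$ because $\beta>1$.

**Lemma 5.** Fix admissible parameters, and let $\chi$ be piecewise constant with values in $\{0,1\}$. Suppose that $G_\chi=R(1+\mathrm im)$ with real functions $R$ and $m$ such that
$$R\ne0\ \text{ and }\ 1+m^2+m'>0\ \text{ everywhere},\qquad\bar m:=\langle m\rangle\ne0.\tag{10}$$
Then there are a directed ring and $\hat\omega>0$ such that (3), with $\vartheta(t)=\chi(\hat\omega(t-t_0))$, has a nonzero periodic solution.

*Proof:* Take $t_0=0$. We first solve the averaged equations, and then adjust the weights to obtain an exact solution.

*Step 1: a closed curve.* Define
$$\rho(\theta)=\exp\int_0^\theta(m-\bar m),\qquad r=(\rho/|R|)^{1/\beta},\qquad z=re^{\mathrm i\theta},$$
$$\psi=r^\beta e^{\mathrm i\theta}G_\chi=\mathrm{sign}(R)\,\rho\, e^{\mathrm i\theta}(1+\mathrm im).$$
These functions are $2\pi$-periodic, and differentiation gives
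$$\psi'+\bar m\psi=\mathrm i\,\mathrm{sign}(R)\,(1+m^2+m')\,\rho\, e^{\mathrm i\theta}.$$
Hence $\psi$ and $\psi'$ are linearly independent over $\mathbb R$. Moreover, for a suitable $\Omega\in\{-1,1\}$,
$$-\mathrm i\Omega z=\ell\,(\psi'+\bar m\psi),\tag{11}$$
where $\ell$ is real and continuous and $\ell\bar m>0$.

*Step 2: a ring.* Let $h=2\pi\,\mathrm{sign}(\bar m)/N$, $z_l=z(lh)$ and $\psi_l=\psi(lh)$. As $N\to\infty$, the difference $(\psi_l-\psi_{l-1})/h-\psi'(lh)$ tends to zero uniformly in $l$. For large $N$, the numbers $\psi_l-\psi_{l-1}$ and $\psi_l$ therefore form a real basis of $\mathbb C$, and
$$-\mathrm i\Omega z_l=a_l^*(\psi_l-\psi_{l-1})+b_l^*\psi_l.\tag{12}$$
By (11), $ha_l^*-\ell(lh)$ and $b_l^*-\bar m\,\ell(lh)$ tend to zero uniformly. Fix $N$ so large that all $a_l^*$ and $b_l^*$ are positive.

*Step 3: the half-period map.* Let $\mathcal H(a,b)$ be the ring matrix with weights $(a,b)$. For small $\epsilon>0$, set
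$$\mathcal H=\frac{\epsilon^\beta}{\mu_3}\mathcal H(a,b),\qquad y=\epsilon\varsigma,\qquad\hat\omega=\omega+\epsilon\Omega,\qquad t_\epsilon=\pi/\hat\omega.$$
Then (3) becomes
$$\dot y=(I\otimes S)y-\epsilon\,\chi(\hat\omega t)(\mathcal H(a,b)\otimes I)\phi_\epsilon(y),$$
where $\phi_\epsilon(y)=\epsilon^\beta\phi(y/\epsilon)/\mu_3$ tends to $\mathrm{sig}^\beta(y)$ locally uniformly.

Let $\mathcal N=\{x\in\mathbb R^q:\zeta x=0\}$. This is the $S$-invariant complement of the plane spanned by $\mathrm{Re}\,\xi$ and $\mathrm{Im}\,\xi$. Take
$$y_l(0)=\mathrm{Re}(z_l\xi)+\sqrt\epsilon\,n_l,\qquad n_l\in\mathcal N.$$
Let $(a,b,n)$ range over a closed ball centered at $(a^*,b^*,0)$ on which the weights are positive. Uniformly on this ball and on $[0,t_\epsilon]$,
$$y_l(t)=e^{St}y_l(0)+O(\epsilon)=\mathrm{Re}(e^{\mathrm i\omega t}z_l\xi)+O(\sqrt\epsilon).\tag{13}$$
Variation of constants and the definition of $\psi$ then give
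$$\zeta y_l(t_\epsilon)=e^{\mathrm i\omega t_\epsilon}\big(z_l-\epsilon t_\epsilon(\mathcal H(a,b)\psi)_l+o(\epsilon)\big).$$
Since $e^{\mathrm i\omega t_\epsilon}=-e^{-\mathrm i\epsilon\Omega t_\epsilon}$, equation (12) yields
$$\frac{\zeta\big(y_l(t_\epsilon)+y_l(0)\big)}{\epsilon t_\epsilon}=(a_l-a_l^*)(\psi_l-\psi_{l-1})+(b_l-b_l^*)\psi_l+o(1).\tag{14}$$
By (13), the $\mathcal N$-component of $\epsilon^{-1/2}(y_l(t_\epsilon)+y_l(0))$ is
$$(e^{S\pi/\omega}+I)n_l+o(1).\tag{15}$$

*Step 4: closing the orbit.* By nonresonance, $e^{S\pi/\omega}+I$ is invertible on $\mathcal N$. Thus (14)–(15) define a map on the ball that converges uniformly to an invertible linear function of $(a-a^*,b-b^*,n)$. The map is continuous by Lemma 2. By Brouwer's fixed-point theorem, it has a zero for small $\epsilon$.

At this zero, $y(t_\epsilon)=-y(0)\ne0$. The system is odd in $y$ and $t_\epsilon$-periodic in $t$, so the solution has period $2t_\epsilon$. ∎

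## Appendix B. Proof of Theorem 1

*Part I: (a) implies (b) and (4).* Property (a) is invariant under diagonal similarity, so we may take $\Sigma=I$.

First suppose that there is one block, and scale $D$ so that its smallest diagonal entry is $1$. Let $W=\sum_iw_i\varsigma_i^TD\varsigma_i$. The terms containing $S$ cancel in $\dot W$. Applying Lemma 3 to each coordinate, with $p=1,\alpha,\beta$, gives
$$\dot W\le-2\vartheta\left(\frac{\alpha\mu_2}{1+\alpha}\|\varsigma\|^{1+\alpha}+\frac{\beta\mu_3}{1+\beta}(Nq)^{\frac{1-\beta}2}\|\varsigma\|^{1+\beta}\right).\tag{16}$$
The function $U=(W/(\bar w\bar d))^{1/2}$ is at most $\|\varsigma\|$. While it is positive,
$$\bar w\bar d\,\dot U\le-\vartheta\left(\frac{\alpha\mu_2}{1+\alpha}U^\alpha+\frac{\beta\mu_3}{1+\beta}(Nq)^{\frac{1-\beta}2}U^\beta\right).$$
Use the second term while $U>1$ and the first afterwards. Then $U$ vanishes once the unblocked time reaches the summand in (5), including the factor $\bar w$.

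With several blocks, one block is autonomous because $\phi$ acts entrywise. Once its error vanishes, the next block is autonomous, and so on. An unblocked time $\tau_0$ therefore suffices. Assumption 1 supplies that much by time (4).

For an arbitrary $S$, the same calculation with $D=I$ adds at most $2\|S\|W$ to (16). Hence the origin of the attack-free system is always Lyapunov stable. We use this in Step 4 below.

*Part II: failure when (a) is false.*

*Step 1: a linear instability.* We claim that $S-\lambda\Delta$ has an eigenvalue with positive real part for some positive diagonal $\Delta$ and some $\lambda$ with $\mathrm{Re}\,\lambda>0$. If $S$ itself has such an eigenvalue, take $\lambda$ small.

Otherwise $S$ has imaginary spectrum and zero trace. Suppose that the claim is false, and let $\lambda\to\mathrm i$. The spectrum of $S-\mathrm i\Delta$ then lies in the closed left half-plane. Its trace is imaginary, so its whole spectrum is imaginary.

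Thus $\mathrm iS+\Delta$ has real spectrum for every positive diagonal $\Delta$. Adding multiples of $I$ extends this to every real diagonal $\Delta$. Each irreducible diagonal block inherits the property. By Lemma 4, $\mathrm iD_bS_b$ is Hermitian for some positive diagonal $D_b$, so $D_bS_b$ is skew-symmetric. This contradicts the failure of (a).

*Step 2: the ring.* Perturb $\lambda$ so that $\mathrm{Im}\,\lambda\ne0$. Take the ring with uniform weights
$$a=\frac{|\mathrm{Im}\,\lambda|}{\sin(2\pi/N)},\qquad b=\mathrm{Re}\,\lambda-|\mathrm{Im}\,\lambda|\tan(\pi/N),$$
where $N$ is so large that $b>0$. Then $\lambda$ is one of the eigenvalues $b+a(1-e^{\pm2\pi\mathrm i/N})$ of $\mathcal H$.

The spectrum of $L=I\otimes S-\mathcal H\otimes\Delta$ is the union of the spectra of $S-\lambda'\Delta$ over the eigenvalues $\lambda'$ of $\mathcal H$. So $L$ has an eigenvalue with positive real part. Adding $\epsilon I$ to $\Delta$ shifts these spectra by $-\epsilon\lambda'$, and $\mathrm{Re}\,\lambda'>0$. We may therefore also assume that $L$ has no imaginary eigenvalue.

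Finally, multiply $\Delta$ and divide $\mathcal H$ by one large constant. This leaves $L$ unchanged and makes every diagonal entry $\delta_k$ of $\Delta$ exceed $\mu_1+\mu_2$.

*Step 3: the units.* Let $\Sigma$ have diagonal entries
$$\sigma_k=\left(\frac{\delta_k-\mu_1}{\mu_2}\right)^{-1/(1-\alpha)},$$
which tend to zero as $\alpha\to1$. Then, locally uniformly in $r$,
$$\frac{\phi(\sigma_kr)}{\sigma_k}=\mu_1r+(\delta_k-\mu_1)\,\mathrm{sig}^\alpha(r)+\mu_3\sigma_k^{\beta-1}\mathrm{sig}^\beta(r)\longrightarrow\delta_kr.$$
In the variables $y_i=\Sigma^{-1}\varsigma_i$, the attack-free vector field for $\Sigma S\Sigma^{-1}$ therefore converges locally uniformly to $Ly$.

*Step 4: a nonconvergent solution.* Split $y=y^u+y^s$ along the unstable and stable subspaces of $L$. Choose Euclidean norms on them such that $|y^u|$ increases and $|y^s|$ decreases at a strictly positive rate under $\dot y=Ly$. Let $\mathcal B=\{|y^u|\le1,\ |y^s|\le1\}$. For $\alpha$ close to $1$, the nonlinear field still points strictly outward where $|y^u|=1$ and strictly inward where $|y^s|=1$.

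Let $\mathcal B_0$ be the set of points whose forward orbits stay in $\mathcal B$. It is closed, contains $0$, and contains no point with $|y^u|=1$.

Suppose that every solution tends to zero. By Lyapunov stability, there is an open neighborhood of $0$ whose orbits stay in $\mathcal B$. An orbit from $\mathcal B_0$ enters this neighborhood at some time $t^*$, with $|y^u|<1$ until then. By continuous dependence, orbits from nearby points of $\mathcal B$ do the same. They cannot leave through $|y^s|=1$, so those points belong to $\mathcal B_0$.

Hence $\mathcal B_0$ is a nonempty, proper, open and closed subset of the connected set $\mathcal B$. This is impossible. Some solution therefore does not tend to zero, and (b) fails. ∎

## Appendix C. Proof of Theorem 2

*(i)* Let $K=\mathrm{diag}(k_i)$. The matrix $K^{1/2}\mathcal HK^{-1/2}$ is symmetric and similar to $\mathcal H$. Hence $K\mathcal H$ is symmetric positive definite. For $V=\tilde\eta^T(K\mathcal H\otimes P)\tilde\eta$,
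$$\dot V\le-2\vartheta\sum_ik_i\varsigma_i^TP\phi(\varsigma_i)\le-c\,\vartheta\left(V^{\frac{1+\alpha}2}+V^{\frac{1+\beta}2}\right)$$
for some $c>0$, by (6), homogeneity and compactness of the unit sphere. As in Part I of Appendix B, $V$ vanishes after a bounded amount of unblocked time.

*(ii)* Write $\mathrm{sig}^\beta(\cos\theta)=\sum_{n\text{ odd}}c_ne^{\mathrm in\theta}$. The coefficients are real, $c_{-n}=c_n$, and $c_1>0$. If $\xi_k=|\xi_k|e^{\mathrm i\gamma_k}$, the Fourier coefficients of $G$ are
$$g_n=c_{n+1}\sum_k\zeta_k|\xi_k|^\beta e^{\mathrm i(n+1)\gamma_k},\qquad n\text{ even}.\tag{17}$$
For $\chi\equiv1$, we get $G_\chi\equiv g_0=c_1\kappa$. Then $m\equiv\mathrm{Im}\,\kappa/\mathrm{Re}\,\kappa$ is a nonzero constant, so (10) holds and Lemma 5 applies.

*(iii)* We first compute $\kappa$ for $q=2$. In that case $I=\mathrm{Re}(\xi\zeta)$ and $S=\mathrm{Re}(\mathrm i\omega\xi\zeta)$, so
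$$\zeta_k\xi_k=1-\mathrm is_{kk}/\omega.\tag{18}$$
Using $s_{22}=-s_{11}$, $s_{11}^2+\omega^2=-s_{12}s_{21}$ and the first row of $S\xi=\mathrm i\omega\xi$, we obtain
$$\kappa=|\xi_1|^{\beta-1}+|\xi_2|^{\beta-1}-\frac{\mathrm is_{11}}\omega\left(|\xi_1|^{\beta-1}-|\xi_2|^{\beta-1}\right),\qquad\left|\frac{\xi_2}{\xi_1}\right|^2=\left|\frac{s_{21}}{s_{12}}\right|.\tag{19}$$

For general $q$, let $\xi_0$ and $\zeta_0$ belong to $S_0$, so that $\xi=T\xi_0$ and $\zeta=\zeta_0T^{-1}$. The function $\mathrm{Re}\,\kappa\cdot\mathrm{Im}\,\kappa$ is continuous on the invertible matrices $T$. It is unchanged when a row of $T$ changes sign, so we may restrict to $\det T>0$.

This function is real analytic outside the $q$ subspaces $\{(T\xi_0)_k=0\}$. They have codimension two, so their removal leaves a connected dense open subset of $\{\det T>0\}$.

Some $T$ makes $S$ block diagonal, with a planar block of frequency $\omega$ that has $s_{11}\ne0$ and $|s_{12}|\ne|s_{21}|$. The function is nonzero there by (19). It is therefore not identically zero, and its zero set has measure zero.

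If $S_0$ is skew-symmetric, then $P=(TT^T)^{-1}$ makes $PS$ skew-symmetric. Condition (6) holds for $P=I$. By homogeneity and compactness, it holds for all $T$ near $I$. ∎

## Appendix D. Proof of Theorem 3

*(i)* Permutations and sign changes of coordinates commute with $\phi$. We may therefore assume
$$S=\begin{bmatrix}s&-s_1\\s_2&-s\end{bmatrix},\qquad s\ge0,\quad s_1,s_2>0,\quad s^2<s_1s_2.$$
The matrix $P=\begin{bmatrix}s_2&-s\\-s&s_1\end{bmatrix}$ is positive definite, and $PS$ is skew-symmetric. Young's inequality gives
$$x^TP\,\mathrm{sig}^p(x)\ge(s_2-s)|x_1|^{p+1}+(s_1-s)|x_2|^{p+1}.$$
If $s\le\min\{s_1,s_2\}$, the right side is positive off the axes, since $s^2<s_1s_2$. On the axes, the left side is positive for $x\ne0$. Theorem 2(i) applies.

Conversely, it suffices to find $x\ne0$ and $h>0$ with $Sx=h\phi(x)$. This is a nonzero equilibrium for one agent with $a_{10}=h$. Let $\varrho(t)=\phi(\Lambda t)/\phi(\Lambda)$. It tends to $t^\beta$ as $\Lambda\to\infty$ and to $t^\alpha$ as $\Lambda\to0$.

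*Case I: $s_1<s$.* Fix $t^*\in(s_1/s,1)$, and take $x=\Lambda(t,1)^T$ with $s_1/s\le t\le t^*$. Then $(Sx)_2>0$. The ratio $(Sx)_1/(Sx)_2$ is zero at the left endpoint, and hence below $\varrho$. It exceeds $\varrho$ at $t^*$ if first $\beta$ and then $\Lambda$ are taken large.

*Case II: $s_2<s$.* Take $x=\Lambda(1,t)^T$ with $0\le t\le t^*$, where $t^*>0$ is so small that $(Sx)_1>0$ and $(Sx)_2/(Sx)_1<1$. This ratio exceeds $\varrho$ at $0$. It is below $\varrho$ at $t^*$ if first $\alpha$ and then $\Lambda$ are taken small.

In both cases, the intermediate value theorem gives the equilibrium.

*(ii)* If $s_{11}=0$, then $S$ is blockwise skew with $D=\mathrm{diag}(|s_{21}|,|s_{12}|)$, and Theorem 1 applies. If $s_{11}\ne0$ and $|s_{12}|\ne|s_{21}|$, then (19) and Theorem 2(ii) give a periodic error without attack.

It remains to treat $s_{11}\ne0$ and $|s_{12}|=|s_{21}|$. Here $\kappa$ is real, and we use an attack to make $\bar m$ nonzero.

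*Step 1: Fourier coefficients.* By (19), we may normalize
$$\xi=(e^{\mathrm i\gamma},e^{-\mathrm i\gamma})^T,\qquad\zeta=\frac{(e^{\mathrm i\gamma},-e^{-\mathrm i\gamma})}{\mathrm i\sin2\gamma}.$$
We have $\sin2\gamma\ne0$ because $\xi$ and $\bar\xi$ are independent. Equation (18) gives $s_{11}=\omega\cot2\gamma$, so $\cos2\gamma\ne0$. By (17),
$$g_n=2c_{n+1}\frac{\sin((n+2)\gamma)}{\sin2\gamma}.$$
In particular, all $g_n$ are real.

The function $f=\mathrm{sig}^\beta(\cos\theta)$ satisfies $f'\cos\theta=-\beta f\sin\theta$. Comparing coefficients gives $(\beta+n+2)c_{n+2}=(\beta-n)c_n$. Hence $c_3>0$ and $|c_5|<c_3$. Since $|\sin6\gamma|\le3|\sin2\gamma|$,
$$g_0>0,\qquad g_{-2}=0,\qquad g_2=4c_3\cos2\gamma\ne0,\qquad g_4+3g_{-4}=2c_5\frac{\sin6\gamma}{\sin2\gamma}-6c_3<0.\tag{20}$$

*Step 2: a relaxed attack.* Let $\varpi(\tau)=\frac12(\cos2\tau+\sin4\tau)$ and $\chi_0=1-\delta+\delta\varpi$ with $\delta>0$ small. Then $1-2\delta\le\chi_0\le1$. Writing $G_\varpi=X+\mathrm iZ$, we have
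$$4X=g_2\cos2\theta-(g_4+g_{-4})\sin4\theta,\qquad4Z=g_2\sin2\theta+(g_4-g_{-4})\cos4\theta.$$
Direct integration and (20) give
$$\langle Z\rangle=\langle XZ\rangle=0,\qquad\langle X^2Z\rangle=-\frac{g_2^2(g_4+3g_{-4})}{256}>0.$$
Now $G_{\chi_0}=(1-\delta)g_0+\delta G_\varpi$. With $\varepsilon=\delta/((1-\delta)g_0)$, the corresponding function $m$ satisfies
$$m=\frac{\varepsilon Z}{1+\varepsilon X},\qquad\bar m=\varepsilon^3\langle X^2Z\rangle+O(\varepsilon^4).$$
Thus $G_{\chi_0}$ satisfies (10) for all small $\delta$. Fix such a $\delta$ with $2\delta\le1/p_d$.

*Step 3: an actual attack.* Divide $[0,\pi)$ into equal cells. On each cell, let $\chi$ equal $1$ first and $0$ afterwards, with the same mean as $\chi_0$. Extend $\chi$ periodically.

The functions $G$ and $G'$ are uniformly continuous, so $G_\chi\to G_{\chi_0}$ in $C^1$ as the cells shrink. Hence (10) holds for a sufficiently fine division. Lemma 5 supplies a ring and a nonzero periodic solution.

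Each cell is blocked only at its end, for at most a fraction $2\delta$ of its length. Therefore $|\Pi_D(t_0,t)|\le(t-t_0)/p_d$ for all $t\ge t_0$, and Assumption 1 holds. ∎

## References

[1] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, no. 4, 2012.

[2] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, no. 11, 2015.

[3] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, no. 8, 2012.

[4] H. Du, G. Wen, D. Wu, Y. Cheng, and J. Lü, "Distributed fixed-time consensus for nonlinear heterogeneous multi-agent systems," *Automatica*, vol. 113, 2020.

[5] Y. Dong and Z. Chen, "Fixed-time synchronization of networked uncertain Euler–Lagrange systems," *Automatica*, vol. 146, 110571, 2022.

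[6] W. Cao *et al.*, "Resilient fixed-time cooperative output regulation of heterogeneous linear multi-agent systems under denial-of-service attacks over detail-balanced directed graphs," 2025.

[7] W. Cao, L. Liu, D. Zhang, and G. Feng, "Distributed resilient fixed-time control for cooperative output regulation of MASs over directed graphs under DoS attacks," arXiv:2604.13394, 2026.

[8] M. Li, A. Polyakov, S. Wang, and G. Zheng, "Homogeneous distributed observers for quasilinear systems," arXiv:2407.05763, 2024.

[9] N.-M. Le-Phan, Z. Lyu, and L. Xie, "Resilient angle-constrained formation control and localization under DoS attacks," arXiv:2610.19824, 2026.

[10] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, vol. 13, no. 5, 1968.

[11] A. Al Ahmadieh and C. Vinzant, "Determinantal representations and the image of the principal minor map," arXiv:2205.05267, 2022.

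[12] M. Asllani, J. D. Challenger, F. S. Pavone, L. Sacconi, and D. Fanelli, "The theory of pattern formation on directed networks," *Nature Communications*, vol. 5, 4517, 2014.

[13] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[14] A. Al Ahmadieh, "The fiber of the principal minor map," arXiv:2309.00806, 2023.

[15] L. Gårding, "An inequality for hyperbolic polynomials," *J. Math. Mech.*, vol. 8, 1959.

[16] P. Brändén, "Polynomials with the half-plane property and matroid theory," *Adv. Math.*, vol. 216, 2007.
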